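# How Often Can a Bayesian Hierarchy of Beliefs Change Before It Converges?

Claude

*Autonomous unpublished manuscript*

Finitely many Bayesian agents learn about fixed fundamentals in a compact metric space. Their belief hierarchies are known to converge when priors are mutually absolutely continuous. I ask how often they can move back and forth first. Take two hierarchies that first differ at order $k\ge1$. Under a common prior, the largest probability, over all information structures, of $m$ switches between small neighborhoods of them lies between $\exp(-Cm^{1/k})$ and $\exp(-cm^{1/k})$ for large $m$. In games with contracting best responses the same law governs action changes of size $\varepsilon$, for all but countably many feasible $\varepsilon$. There $k$ is the number of orders of belief needed to determine the action to within $\varepsilon$. With different priors, the number of switches attainable with probability $e^{-t}$ is the $k$-term product $t\,f(t)\,f(f(t))\cdots$, up to a constant factor at each stage, where $f$ bounds the tails of the likelihood ratios. Mutual absolute continuity alone gives no uniform bound for $k\ge2$. *Journal of Economic Literature* Classification Numbers: C72, C73, D82, D83, D84.

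## 1. INTRODUCTION

A Bayesian who is learning about a fixed, bounded quantity cannot keep changing her mind. Her estimate converges, and by Dubins' inequality [5] the probability that it crosses a given interval $m$ times falls geometrically in $m$, whatever the signals may be. A long run of reversals is therefore evidence against Bayesian updating. In a market, however, an agent's action also depends on what she thinks the others think. These higher order beliefs are not martingales, because their object is itself moving. How long a run of reversals can they explain?

Nyarko [10] proved that they too settle down. If priors are mutually absolutely continuous, his condition (GH), then every order of belief about the fundamentals converges almost surely. If best responses are contracting, actions converge as well. His argument takes one limit for each order and does not count the changes along the way. This paper supplies the count. The setting is his general model: finitely many agents, fixed fundamentals in a compact metric space, and arbitrary increasing private information. Probabilities are computed under the prior of the agent whose changes are being counted.

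There are three results. The first concerns beliefs under a common prior. Suppose that two hierarchies first differ at order $k\ge1$. In the worst case over information structures, the probability of $m$ switches between small neighborhoods of them decays like $\exp(-m^{1/k})$, up to constant factors in the exponent. Thus the geometric law fails at every order above the first, and the exponent $1/k$ depends on nothing about the two hierarchies except where they first disagree.

The second concerns actions that depend continuously on hierarchies, as they do under the contraction property. Let $\Delta_k$ be the largest change in an agent's action that can occur while her attribute and her first $k$ orders of belief stay fixed. If $\Delta_k<\varepsilon<\Delta_{k-1}$, the worst case tail of the number of action changes of size $\varepsilon$ has exactly the exponent $1/k$. As $\varepsilon$ falls, the exponent drops in steps, one for each additional order of belief that matters.

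The third makes condition (GH) quantitative. The tails of the likelihood ratios between priors are summarized by a function $f(t)\ge t$, with $f(t)=t$ for a common prior. The power $t^k$ implicit in the first two results is then replaced by the product of the first $k$ terms of $t, f(t), f(f(t)),\ldots$. This holds as both an upper and a lower bound, with different constant factors at each stage. For each $f$, a single information structure attains all the lower bounds. Its signals are designed for the purpose, and agents in it do not observe each other's actions while the switches take place.

The earlier quantitative results that I know of concern first order beliefs or related martingales. Besides [5], they include the oscillating martingales of Leike and Hutter [6], the convergence bounds of Neri and Powell [9], and the restrictions on belief movement of Augenblick and Rabin [1]. The case $k=1$ below is essentially Dubins'. The limit theorem that [10] iterates goes back to Blackwell and Dubins [2]. Cripps, Ely, Mailath and Samuelson [3] study the different question of whether learning eventually produces approximate common knowledge.

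I borrow three ideas. The numbers $\Delta_k$, and their geometric decay under a contraction condition, come from Weinstein and Yildiz [13]. The device of making each layer of types much rarer than the layer it believes in is Lipman's [7], who used it at a single date. The passage from bounded conditional expectations to an exponential tail is a classical argument for increasing processes [4, Chapter VI]. Oyama and Tercieux [11] also measure the distance from a common prior by likelihood ratios, in a static problem. To my knowledge the fluctuation bounds for $k\ge2$, in either direction, are new.

## 2. A MOTIVATING EXAMPLE

Consider the market studied in [12] and [10, Section 2], with two equally large classes of price-taking firms, $i=1,2$. The demand intercept $\alpha\in[2,3]$ is unknown, the slope $\beta\in(0,1)$ is known, and costs are quadratic. At date $n$ a firm of class $i$ produces

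$$y_{in}=E_{in}[\alpha-\beta\bar y_n],\qquad \bar y_n=(y_{1n}+y_{2n})/2. \tag{2.1}$$

The firms share a prior, and their information may grow in any way. The following three steps are informal.

*Step I (How many orders matter).* Put $b=\beta/(2+\beta)$. Then (2.1) reads $y_{in}=E_{in}[(1-b)\alpha-by_{jn}]$ with $j\ne i$, so

$$y_{1n}=(1-b)\big[E_{1n}\alpha-bE_{1n}E_{2n}\alpha+b^2E_{1n}E_{2n}E_{1n}\alpha-\cdots\big]. \tag{2.2}$$

The terms after the $k$th can move output by at most $b^k$. A change larger than $b^k$ must therefore involve the first $k$ orders. A change smaller than $b^{k-1}$ need not involve the first $k-1$.

*Step II (An upper bound).* Outside an event of probability $e^{-t}$, the estimate $E_{2n}\alpha$ makes at most a constant times $t$ sizeable moves. Class 1 is thus tracking a target that moves about $t$ times. Whatever it has seen so far, it expects about $t$ further moves in its own estimate $E_{1n}E_{2n}\alpha$. Each additional batch of that size costs a constant factor in probability. So with probability about $1-e^{-t}$ there are at most about $t^2$ moves. Repeating the argument gives $t^k$ at order $k$.

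*Step III (Attaining the bound).* Fix a small $\delta$. Give class 2 a list of $t$ scenarios with weights $\delta,\delta^2,\ldots,\delta^t$, in which $\alpha$ is alternately high and low, and rule out one at each date. Along a path of probability about $\delta^t$, its estimate reverses about $t$ times.

Now give class 1 a list of $t$ scenarios with the same relative weights, all with the same distribution of $\alpha$. In the $q$th, class 2 goes through its reversals during the $q$th block of $t$ dates. Rule out one scenario at the end of each block. Then $E_{1n}\alpha$ stays constant while $E_{1n}E_{2n}\alpha$ reverses about $t^2$ times.

Under a common prior the scenarios of class 1 must be rare, of total probability about $\delta^t$, so that they do not disturb the beliefs of class 2. But this price is paid only once, because the scenarios are alternatives to one another. The whole path has probability about $\delta^{2t}$.

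### 2.1. *Summary of the Paper*

Sections 3 and 4 set up the model. Sections 5, 6 and 7 carry out the three steps for general games and priors, and end with the main result, Theorem 7.3. Section 8 examines what happens when the assumptions change. Appendix A collects facts about hierarchies, and Appendix B contains the proofs.

## 3. SOME TERMINOLOGY AND MATHEMATICAL PRELIMINARIES

The set $I$ of agents is finite, with $|I|\ge2$. As in [10], an agent may stand for a class of identical agents. The subscript $-i$ denotes a profile indexed by $j\in I\setminus\{i\}$. Finite products carry the maximum metric.

For a compact metric space $S$ of diameter at most one, $\mathscr P(S)$ is the set of Borel probabilities on $S$, with the Kantorovich metric

$$d(\nu,\nu')=\max\Big\{\Big|\int h\,d\nu-\int h\,d\nu'\Big| : h\colon S\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$

This metric induces the weak topology and makes $\mathscr P(S)$ compact, of diameter at most one. Moving each point by at most $\eta$ moves a probability by at most $\eta$. So does mixing it with another probability that receives weight at most $\eta$.

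For a sequence $x=(x_n)_{n\ge1}$ in a metric space, the number of *$\varepsilon$-fluctuations*, $N_\varepsilon(x)$, is the supremum of those $m$ for which there are dates

$$n_1<n_1'\le n_2<n_2'\le\cdots\le n_m<n_m'\quad\text{with}\quad d(x_{n_l},x_{n_l'})\ge\varepsilon\ \text{ for all } l.$$

A sequence in a compact space converges exactly when $N_\varepsilon(x)<\infty$ for every $\varepsilon>0$.

## 4. THE FORMAL MODEL

### 4.1. *Harsanyi Types*

Nature has an attribute $\theta_0\in\Theta_0$, and agent $i$ has an attribute $\theta_i\in\Theta_i$. These spaces are compact metric, normalized to have diameter at most one. Define

$$T_i^0=\Theta_i,\qquad T_i^{r+1}=\Theta_i\times\mathscr P(\Theta_0\times T_{-i}^r).$$

A *type*, or *hierarchy*, is a coherent sequence $\tau=(\tau^0,\tau^1,\ldots)$ with $\tau^r\in T_i^r$; see Appendix A. The types form a compact metrizable space $T_i$.

Two types *agree to order $r$* if their $r$th coordinates coincide, in which case the lower ones coincide too. Agreement to order zero means that the attribute is the same. They *first differ at order $k\ge1$* if they agree to order $k-1$ but not to order $k$.

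### 4.2. *Learning Models*

A *learning model* consists of a measurable space $\Omega$, a random attribute vector $\theta$, and for each agent a prior $\mu_i$ and increasing $\sigma$-algebras $(\mathscr F_{in})_{n\ge1}$. The attribute $\theta_i$ is $\mathscr F_{i1}$-measurable. The priors obey (GH): they have the same null sets.

Agent $i$'s date $n$ type $\tau_{in}$ is defined by $\tau_{in}^0=\theta_i$ and

$$\tau_{in}^{r+1}=\big(\theta_i,\ \text{the law of }(\theta_0,\tau^r_{-i,n})\text{ under }\mu_i(\,\cdot\mid\mathscr F_{in})\big). \tag{4.1}$$

Write $\tau_i^r$ for the sequence $(\tau_{in}^r)_{n\ge1}$. For disjoint Borel sets $U,U'\subset T_i$, the number of *switches*, $N(U,U')$, is the supremum of those $m$ for which $\tau_{in}$ lies alternately in $U$ and $U'$ at some dates $n_0<\cdots<n_m$. It is zero if there are no such dates.

### 4.3. *A Quantitative Form of Condition (GH)*

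A *modulus* is a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$.

*Condition (GH$_\varphi$).* For all $i,j\in I$ and $t\ge0$,

$$\mu_i\Big(\log\frac{d\mu_i}{d\mu_j}>\varphi(t)\Big)\le e^{-t}. \tag{4.2}$$

Every learning model obeys (GH$_\varphi$) for some modulus, since the likelihood ratios are almost surely finite. The case $\varphi=0$ is the common prior assumption. If $\int(d\mu_i/d\mu_j)^a\,d\mu_i\le K$ for all $i,j$ and some $a>0$, then Markov's inequality gives the modulus $\varphi(t)=(t+\log K)/a$.

Put $f(t)=t+\varphi(t)$. By (4.2), $\mu_i(E)\le e^{-t}+e^{\varphi(t)}\mu_j(E)$ for every event $E$. Hence

$$\mu_j(E)\le e^{-f(t)}\quad\text{implies}\quad\mu_i(E)\le2e^{-t}. \tag{4.3}$$

The bounds below are stated in terms of

$$\Phi_k(t;c)=t_1t_2\cdots t_k,\qquad\text{where } t_1=ct\text{ and } t_{r+1}=c\,f(t_r), \tag{4.4}$$

with $\Phi_0=1$. This is nondecreasing in $t$ and $c$. Under a common prior it is a constant times $t^k$.

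### 4.4. *Actions*

Agent $i$ takes the action $a_{in}=g_i(\tau_{in})$, where $g_i$ is a continuous function from $T_i$ to a Euclidean space. Write $a_i=(a_{in})_{n\ge1}$.

Proposition 5.1 of [10] derives such a rule from the following assumptions. The same game is played myopically at each date, with compact Euclidean action sets, continuous utilities and unique best responses. Maximizing behavior is common knowledge. The best response operator $\Psi$ on profiles of decision rules is a contraction in the sup norm, with modulus $\gamma<1$. The profile $(g_i)_{i\in I}$ is then the unique fixed point of $\Psi$. Except where the contraction property is mentioned, I use only the continuity of $g_i$.

## 5. STEP I: THE DEPTH OF AN ACTION CHANGE

Fix an agent $i$ and define

$$\Delta_k=\max\{|g_i(\tau)-g_i(\tau')| : \tau,\tau'\in T_i\text{ agree to order }k\}.$$

Since her attribute never changes, her action never moves by more than $\Delta_0$.

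**PROPOSITION 5.1.** *(a) $\Delta_k$ decreases to zero. Under the contraction property, $\Delta_k\le2\gamma^kD_A$, where $D_A$ is the largest diameter of an action set.*

*(b) If $\varepsilon>\Delta_k$, there is $\varepsilon'>0$ such that $N_\varepsilon(a_i)\le N_{\varepsilon'}(\tau_i^k)$ in every learning model.*

*(c) If $\varepsilon<\Delta_{k-1}$, there are two types that agree to order $k-1$, with disjoint open neighborhoods $U,U'$, such that $N_\varepsilon(a_i)\ge N(U,U')$ in every learning model.*

Say that $\varepsilon$ has *depth $k$* if $\Delta_k<\varepsilon<\Delta_{k-1}$. By part (a), every $\varepsilon\in(0,\Delta_0)$ outside the countable set $\{\Delta_1,\Delta_2,\ldots\}$ has a depth.

### 5.1. *Example (The Market of Section 2)*

Here $\Theta_0=[2,3]$ and the sets $\Theta_i$ are singletons. The series (2.2) converges uniformly, so it defines a continuous rule, and $\Delta_k\le b^k$.

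To see that equality holds, consider the type who is sure that $\alpha=\alpha_1$, is sure that the other class is sure that $\alpha=\alpha_2$, and so on. Her $r$th iterated expectation is $\alpha_r$. Take two such sequences that coincide for $r\le k$. For $r>k$ let them take opposite endpoints of $[2,3]$, exchanging roles at each step. The two types agree to order $k$ and their outputs differ by $b^k$. Thus $\Delta_k=b^k$.

## 6. STEP II: A FLUCTUATION INEQUALITY FOR HIERARCHIES

The following lemma concerns one observer and a moving target. The target need not be observable, and nothing is assumed about how it is related to her information.

**LEMMA 6.1.** *Let $S$ be a compact metric space of diameter at most one. Let $\varepsilon\in(0,1]$ and $\delta=\varepsilon/8$. There is a constant $C_1$, depending only on $S$ and $\varepsilon$, with the following property. Let $X=(X_n)$ be any $S$-valued random variables on a probability space with measure $\mu$ and filtration $(\mathscr F_n)$. Let $\nu_n$ be the law of $X_n$ given $\mathscr F_n$. Then for all $M\ge0$ and $t\ge1$,*

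$$\mu\big(N_\varepsilon(\nu)>C_1(M+1)t\big)\le e^{-t}+\delta^{-1}\mu\big(N_\delta(X)>M\big). \tag{6.1}$$

Each order of belief takes the previous order of the other agents as its target. Passing to the next order therefore multiplies the count by about $t$. It also requires a change of prior, which by (4.3) replaces $t$ with $f(t)$ at the lower order.

**THEOREM 6.2 (Upper Bound).** *Fix $k\ge1$ and $\varepsilon>0$. There is a constant $C$, depending only on $k$, $\varepsilon$, $|I|$ and the attribute spaces, such that for every modulus $\varphi$, every learning model obeying (GH$_\varphi$), every $i$ and every $t\ge1$,*

$$\mu_i\big(N_\varepsilon(\tau_i^k)>\Phi_k(t;C)\big)\le e^{-t}.$$

Letting $t\to\infty$ shows that the hierarchies converge almost surely under (GH), which is the existence of the limit in [10, Theorem 7.1].

## 7. STEP III: ATTAINING THE BOUND

For an integer $R\ge1$ let $O_R(\tau)=\{\sigma\in T_i : d(\sigma^R,\tau^R)\le1/R\}$. These sets decrease with $R$ and form a neighborhood base at $\tau$.

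**PROPOSITION 7.1.** *Fix integers $R\ge k\ge1$. There are $c>0$ and $t_0$, depending only on $R$ and $|I|$, for which the following holds. Let $\varphi$ be a modulus, let $t\ge t_0$, and let $\tau,\tau'\in T_i$ agree to order $k-1$. Then there are a finite learning model obeying (GH$_\varphi$), an integer $m\ge\Phi_k(t;c)+1$, and an event of $\mu_i$-probability at least $e^{-t}$ on which*

$$\tau_{in}\in O_R(\tau)\ \text{ for odd }n\le m,\qquad\tau_{in}\in O_R(\tau')\ \text{ for even }n\le m.$$

*The state is publicly revealed at date $m+1$.*

Agreement to order $k-1$ enters as follows. For $k\ge2$, the agent can pass from $\tau$ to $\tau'$ without learning anything, provided that she expects the others to make suitable switches between types that agree to order $k-2$. She needs news only when their supply of switches runs out.

The finite models can be combined into one.

**THEOREM 7.2 (Lower Bound).** *For each modulus $\varphi$ there is a learning model $\mathscr M_\varphi$ obeying (GH$_\varphi$), with countably many states, in which the state is publicly revealed at a finite date on every path, and which has the following property. Let $i\in I$ and $k\ge1$. Let $\tau,\tau'\in T_i$ agree to order $k-1$, and let $U,U'$ be disjoint Borel neighborhoods of them. Then for some $c>0$ and all large $t$,*

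$$\mu_i\big(N(U,U')\ge\Phi_k(t;c)\big)\ge e^{-t}.$$

Let $N$ be a count determined by the path of agent $i$'s types. Say that $N$ *has order $k$* if two statements hold for every modulus $\varphi$:

(i) There is $C$ such that $\mu_i(N>\Phi_k(t;C))\le e^{-t}$ for all $t\ge1$, in every model obeying (GH$_\varphi$).

(ii) There is $c>0$ such that $\mu_i(N\ge\Phi_k(t;c))\ge e^{-t}$ for all large $t$, in $\mathscr M_\varphi$.

**THEOREM 7.3 (Main Theorem).** *(a) Let $\tau,\tau'\in T_i$ first differ at order $k\ge1$. Let $U,U'$ be closed neighborhoods of them, small enough that their projections on $T_i^k$ are disjoint. Then $N(U,U')$ has order $k$.*

*(b) Let $g_i$ be continuous and let $\varepsilon$ have depth $k$. Then $N_\varepsilon(a_i)$ has order $k$.*

**COROLLARY 7.4.** *Let $N$ be either count in Theorem 7.3, and suppose that $\varphi(t)\le K(1+t)$ for some $K$. There are $c,C>0$ such that, for all large $m$,*

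$$\mu_i(N\ge m)\le\exp(-cm^{1/k})\quad\text{in every model obeying (GH}_\varphi),$$

$$\mu_i(N\ge m)\ge\exp(-Cm^{1/k})\quad\text{in the common prior model }\mathscr M_0.$$

*If instead $\varphi(t)=t^a$ with $a>1$, the same holds with $\mathscr M_\varphi$ in place of $\mathscr M_0$ and with the exponent $1/(1+a+\cdots+a^{k-1})$ in place of $1/k$.*

### 7.1. *Example*

In the market of Section 2 take $\beta=2/3$, so that $b=1/4$. Under a common prior, the worst case probability of $m$ output changes of size $\varepsilon$ is as follows, up to constant factors in the exponent.

| Size of change | Depth | Probability |
|---|---|---|
| $1/4<\varepsilon<1$ | 1 | $\exp(-m)$ |
| $1/16<\varepsilon<1/4$ | 2 | $\exp(-m^{1/2})$ |
| $1/64<\varepsilon<1/16$ | 3 | $\exp(-m^{1/3})$ |

All the rows are attained in the one model $\mathscr M_0$. In that model every firm learns $\alpha$ at a finite date and produces the Nash output $\alpha/(1+\beta)$ from then on.

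## 8. WHAT HAPPENS WHEN THE ASSUMPTIONS ARE CHANGED?

### 8.1. *Condition (GH) without a Modulus*

The function $\Phi_1$ does not involve $\varphi$, so first order beliefs have geometric tails however much the priors differ. At higher orders, condition (GH) by itself guarantees a finite count but no bound on its tail.

**PROPOSITION 8.1.** *Let $N$ have order $k\ge2$, and let $p_m\in(0,1)$ tend to zero. There is a learning model obeying (GH) in which $\mu_i(N\ge m)\ge p_m$ for all large $m$.*

### 8.2. *Observed Outputs*

In the construction behind Proposition 7.1, an agent holds mistaken views about what the others are doing, and nothing she sees corrects them in time. Some such lack of observation is needed in the market example.

**PROPOSITION 8.2.** *In the market of Section 2, suppose that there is a common prior $\mu$ and that both classes observe $\bar y_n$ by date $n+1$. For every $\varepsilon>0$ there is $C$, independent of any other information they receive, such that $\mu(N_\varepsilon(y_i)>Ct)\le e^{-t}$ for all $t\ge1$.*

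Publishing aggregate output thus restores the geometric tail for changes of every size, even though outputs still depend on all orders of belief.

### 8.3. *What Is Left Open*

The constants in the upper and lower bounds are not matched. At a boundary value $\varepsilon=\Delta_k$, the upper bound holds with the least $k'$ such that $\Delta_{k'}<\varepsilon$, but I do not claim that it is attained. The upper bounds cover every source of information, including noisy prices. The lower bounds are not asserted for a market in which such prices are observed at every date.

## 9. APPENDIX A: HIERARCHIES OF BELIEFS

The projection $T_i^1\to T_i^0$ keeps the attribute. The projection $T_i^{r+2}\to T_i^{r+1}$ keeps the attribute and takes the image of the belief under the projections $T_j^{r+1}\to T_j^r$. By induction these maps are 1-Lipschitz. A sequence $(\tau^r)$ is *coherent* if each coordinate is the projection of the next. The sequences defined by (4.1) are almost surely coherent.

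I use the following standard fact ([8]; [10, Appendix A]). Each $\tau\in T_i$ determines a unique probability $p_i(\tau)$ on $\Theta_0\times T_{-i}$ whose marginal on $\Theta_0\times T_{-i}^r$ is the belief in $\tau^{r+1}$, for every $r\ge0$.

**LEMMA A.1.** *Let $\sigma,\sigma'\in T_j$ agree to order $r+1$, where $r\ge0$. Let $s\ge0$ be an integer and let $\delta>0$. There is a finitely supported probability $\pi$ on triples $(\theta_0,\sigma_{-j},\sigma'_{-j})$ such that:*

*(i) on its support, $\sigma_l$ and $\sigma_l'$ agree to order $r$ for every $l\ne j$;*

*(ii) the laws of $(\theta_0,\sigma^s_{-j})$ and $(\theta_0,\sigma'^{\,s}_{-j})$ are within $\delta$ of the beliefs in $\sigma^{s+1}$ and $\sigma'^{\,s+1}$, respectively.*

*Proof.* The probabilities $p_j(\sigma)$ and $p_j(\sigma')$ have the same marginal on $\Theta_0\times T^r_{-j}$. Draw a point from that marginal, and complete it in two ways, using the conditional distributions of $p_j(\sigma)$ and of $p_j(\sigma')$. This gives a probability on the compact set of triples described in (i), and it satisfies (ii) with no error. Finitely supported probabilities on that set are weakly dense. ∎

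## 10. APPENDIX B: THE PROOFS

*Proof of Proposition 5.1.* (a) The sequence $\Delta_k$ is nonincreasing, and tends to zero because $g_i$ is uniformly continuous on $T_i$.

Under the contraction property, let $g^0$ be a profile of constant rules. If the others' rules depend only on order $r$, a best response depends only on order $r+1$. So $\Psi^kg^0$ depends only on order $k$. It is uniformly within $\gamma^kD_A$ of the fixed point, which gives the bound.

(b) The pairs $(\tau,\tau')$ with $|g_i(\tau)-g_i(\tau')|\ge\varepsilon$ form a compact set. The continuous function $d(\tau^k,\tau'^k)$ is positive on it, and hence at least some $\varepsilon'>0$.

(c) Choose $\tau,\tau'$ attaining $\Delta_{k-1}$. By continuity they have open neighborhoods $U,U'$ such that any action on $U$ differs from any action on $U'$ by more than $\varepsilon$. ∎

The following claim will be used twice.

**Claim B.1.** *Let $1=\kappa_0\le\kappa_1\le\cdots$ be stopping times, and let $L$ be the number of $l\ge1$ with $\kappa_l<\infty$. Suppose that $K\ge1$ and that $E[L-l\mid\mathscr F_{\kappa_l}]\le K$ on $\{\kappa_l<\infty\}$ for every $l\ge0$. Then $\mu(L\ge8Kt)\le e^{-t}$ for all $t\ge1$.*

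*Proof.* Let $q=\lceil eK\rceil\le4K$. Markov's inequality gives $\mu(L\ge l+q)\le e^{-1}\mu(L\ge l)$. Hence $\mu(L\ge q\lceil t\rceil)\le e^{-t}$, and $\lceil t\rceil\le2t$. ∎

*Proof of Lemma 6.1.* By the Arzelà–Ascoli theorem there is a finite set $H$ of 1-Lipschitz functions $S\to[0,1]$ such that every such function is uniformly within $\delta$ of a member of $H$. Put $Y_n^h=E[h(X_n)\mid\mathscr F_n]$. An $\varepsilon$-fluctuation of $\nu$ is a $6\delta$-fluctuation of some $Y^h$, so

$$N_\varepsilon(\nu)\le\sum_{h\in H}N_{6\delta}(Y^h). \tag{B.1}$$

First replace the target with one that moves at most $M$ times. Let $X_1'=X_1$. For $n\ge2$, set $X_n'=X_n$ if $d(X_n,X'_{n-1})\ge\delta$ and this change would not bring the number of changes above $M$. Otherwise set $X_n'=X'_{n-1}$.

Let $F=\{N_\delta(X)>M\}$. Each change completes a $\delta$-fluctuation of $X$ that began at the previous change, or at date 1. So outside $F$ the limit of $M$ changes never binds, and $d(X_n,X_n')<\delta$ for all $n$. Let $F'=\{\sup_n\mu(F\mid\mathscr F_n)>\delta\}$. Doob's maximal inequality gives $\mu(F')\le\mu(F)/\delta$.

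Fix $h\in H$, and put $x_n=h(X_n')$ and $y_n=E[x_n\mid\mathscr F_n]$. Both lie in $[0,1]$, and $\sum_n|x_{n+1}-x_n|\le M$. Since $|Y_n^h-y_n|\le\delta+\mu(F\mid\mathscr F_n)$,

$$N_{6\delta}(Y^h)\le N_{2\delta}(y)\quad\text{outside }F'. \tag{B.2}$$

Let $\kappa_0=1$, and let $\kappa_{l+1}$ be the first date $n>\kappa_l$ with $|y_n-y_{\kappa_l}|\ge\delta$. Define $L$ as in Claim B.1. Values of $y$ at two dates in the same interval $[\kappa_l,\kappa_{l+1})$ differ by less than $2\delta$. Therefore $N_{2\delta}(y)\le L$.

For bounded stopping times $\kappa\le\kappa'$ we have $E[y_{\kappa'}-y_\kappa\mid\mathscr F_\kappa]=E[x_{\kappa'}-x_\kappa\mid\mathscr F_\kappa]$. Expanding the square and using $0\le y_\kappa\le1$ gives

$$E[(y_{\kappa'}-y_\kappa)^2\mid\mathscr F_\kappa]\le E\big[y_{\kappa'}^2-y_\kappa^2+2|x_{\kappa'}-x_\kappa|\ \big|\ \mathscr F_\kappa\big].$$

Apply this to consecutive members of $\kappa_l\wedge n,\ \kappa_{l+1}\wedge n,\ldots$, and add. The squares on the right telescope to at most $1$, and the increments of $x$ sum to at most $M$. Letting $n\to\infty$ yields

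$$\delta^2E[L-l\mid\mathscr F_{\kappa_l}]\le1+2M\quad\text{on }\{\kappa_l<\infty\}.$$

Now use Claim B.1 with $K=(1+2M)/\delta^2$ and with $t+\log|H|$ in place of $t$. Take a union bound over $h\in H$. By (B.1) and (B.2), outside $F'$ and a further event of probability at most $e^{-t}$,

$$N_\varepsilon(\nu)\le8|H|\delta^{-2}(1+2M)(t+\log|H|).$$

This proves (6.1). ∎

*Proof of Theorem 6.2.* We may assume $\varepsilon\le1$. Argue by induction on $k$, for all $\varepsilon$ and all agents at once. The statement is true for $k=0$, since attributes do not move.

Suppose it holds at order $k$ and size $\delta=\varepsilon/8$, with constant $C_0\ge1$. Fix $i$ and $t\ge1$, and put $u=t+\log(4|I|/\delta)$. For each $j\ne i$, apply the hypothesis at $f(u)$, and then (4.3):

$$\mu_i\big(N_\delta(\tau_j^k)>\Phi_k(f(u);C_0)\big)\le2e^{-u}.$$

Let $X_n=(\theta_0,\tau^k_{-i,n})$ and $M=|I|\,\Phi_k(f(u);C_0)\ge1$. Since $N_\delta(X)\le\sum_{j\ne i}N_\delta(\tau_j^k)$,

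$$\delta^{-1}\mu_i(N_\delta(X)>M)\le2|I|\delta^{-1}e^{-u}=e^{-t}/2.$$

By (4.1), the conditional law of $X_n$ is the belief in $\tau_{in}^{k+1}$. Apply Lemma 6.1 with $t+1$ in place of $t$, taking $C_1$ large enough to serve for every agent. With $\mu_i$-probability at least $1-e^{-t}$,

$$N_\varepsilon(\tau_i^{k+1})\le C_1(M+1)(t+1)\le4C_1|I|\,t\,\Phi_k(f(u);C_0).$$

Take $C\ge\max\{C_0,\ 4C_1|I|,\ 1+\log(4|I|/\delta)\}$. Then $u\le Ct$, and the last expression is at most $Ct\,\Phi_k(f(Ct);C)=\Phi_{k+1}(t;C)$. ∎

*Proof of Proposition 7.1.* The model is a finite tree with $R$ levels of states.

(a) *Parameters.* Put

$$\delta=\frac1{4R^2},\qquad\Lambda=\log\frac1\delta,\qquad D=R|I|,\qquad c=\frac1{12\Lambda},\qquad t_0=2^R(12\Lambda+2\log D).$$

For $1\le\ell\le R$ define $s_\ell$ and $\rho_\ell$ by

$$s_1=t/2,\qquad s_{\ell+1}=f(s_\ell)/2,\qquad\rho_\ell=e^{-\varphi(s_\ell)}.$$

Let $B_\ell=\lfloor s_\ell/(3\Lambda)\rfloor$ for $\ell\le k$, and $B_\ell=1$ for $k<\ell\le R$. Since $f(s)\ge s$, each $s_\ell$ is at least $t/2^R\ge12\Lambda+2\log D$. Hence

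$$\delta^{-B_\ell}\le e^{s_\ell/3},\qquad D/\delta\le e^{2s_\ell/3},\qquad\text{and, for }\ell\le k,\quad B_\ell\ge2cs_\ell+1. \tag{B.3}$$

Let $m=B_1\cdots B_R$. The factors $t_\ell$ in (4.4) satisfy $t_\ell\le2cs_\ell$. Indeed $t_1=2cs_1$, and $t_\ell\le2cs_\ell\le s_\ell$ gives $t_{\ell+1}\le cf(s_\ell)=2cs_{\ell+1}$. By (B.3), $m\ge\Phi_k(t;c)+1$.

(b) *Scripts and states.* A *script* of level $\ell\in\{1,\ldots,R+1\}$ has three components:

- an agent $j$;
- a *window* of $B_\ell\cdots B_R$ consecutive dates, which is a single date if $\ell=R+1$;
- two types $\sigma,\sigma'\in T_j$ that agree to order $\max\{k-\ell,0\}$.

Write $\sigma[n]=\sigma$ for odd $n$ and $\sigma[n]=\sigma'$ for even $n$. The intention is that agent $j$'s type should be close to $\sigma[n]$ at each date $n$ of the window. The root script $x_0$ has level 1, agent $i$, window $\{1,\ldots,m\}$, and types $\tau,\tau'$.

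Given a script $x$ of level $\ell\le R$, split its window into $B_\ell$ consecutive blocks $V_1,\ldots,V_{B_\ell}$ of equal length. For each block $V_q$ choose $\pi_q$ by Lemma A.1 with $s=R-\ell$, as follows.

- If $\ell<k$, apply the lemma to $(\sigma,\sigma')$ with $r=k-\ell-1$.
- If $\ell\ge k$, the block is a single date $n$. Apply the lemma to $(\sigma[n],\sigma[n])$ with $r=0$.

In both cases, for every $n\in V_q$,

$$\text{the }\pi_q\text{-law of }\big(\theta_0,\sigma_{-j}[n]^{R-\ell}\big)\text{ is within }\delta\text{ of the belief in }\sigma[n]^{R-\ell+1}. \tag{B.4}$$

For each $q$ and each $z=(\theta_0,\sigma_{-j},\sigma'_{-j})$ in the support of $\pi_q$, create a state $\omega=(x,q,z)$. It has *level* $\ell$ and *owner* $j$. In this state nature's attribute is $\theta_0$, agent $j$'s attribute is that of $\sigma$, and each other agent $l$ has the common attribute of $\sigma_l$ and $\sigma_l'$.

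For each $l\ne j$ create a new script $x(\omega,l)$ of level $\ell+1$, with agent $l$, window $V_q$ and types $\sigma_l,\sigma_l'$. Call $\omega$ its *parent*. Scripts created separately are distinct, even when their components coincide. Scripts of level $R+1$ create no states.

(c) *Signals.* In state $\omega=(x,q,z)$, the owner is told $x$ at date 1, and each other agent $l$ is told $x(\omega,l)$. At the first date after $V_q$, the owner is also told $q$. At date $m+1$ everyone is told the state. There are no other signals. A script determines its agent's attribute, so each agent knows her own.

Let $x$ have level $\ell\le R$, and let $n$ belong to its block $V_q$. If its agent has been told $x$ and nothing else by date $n$, her information set is

$$H_n(x)=\{(x,q',z):q'\ge q\}\cup\{\text{the parent of }x\}.$$

The parent is omitted for the root. For a script of level $R+1$, let $H_n(x)$ consist of its parent alone.

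(d) *Priors.* Give weights to scripts and states recursively. Start with $w(x_0)=e^{-s_1}/D$. For a script $x$ of level $\ell\le R$ and its state $\omega=(x,q,z)$, set

$$w(\omega)=w(x)\,\delta^q\,\pi_q(z),\qquad\text{and, if }\ell<R,\quad w(x(\omega,l))=\rho_\ell\,\delta^{-B_{\ell+1}-1}w(\omega). \tag{B.5}$$

The owner's prior gives $\omega$ probability $w(\omega)$. Every other prior gives it probability $\rho_\ell w(\omega)$.

Let $W_\ell$ be the total weight of the scripts of level $\ell$. The states of level $\ell$ have total weight at most $W_\ell$, since $\sum_{q\ge1}\delta^q\le1$. I claim that $W_\ell\le e^{-s_\ell}/D$. This holds for $\ell=1$. If it holds for some $\ell<R$, then $\rho_\ell e^{-s_\ell}=e^{-2s_{\ell+1}}$ and (B.3) give

$$W_{\ell+1}\le|I|\,\rho_\ell\,\delta^{-B_{\ell+1}-1}W_\ell\le|I|\,\delta^{-B_{\ell+1}-1}e^{-2s_{\ell+1}}/D\le e^{-s_{\ell+1}}/D.$$

It remains to normalize. For each level $\ell$ and agent $j$, add if necessary one state of level $\ell$ owned by $j$, so that the total weight she owns at that level is exactly $e^{-s_\ell}/D$. Assign its probabilities by the same rule as before. Every prior now gives level $\ell$ the same mass,

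$$\big(1+(|I|-1)\rho_\ell\big)e^{-s_\ell}/D\le e^{-s_\ell}/R. \tag{B.6}$$

These masses sum to less than one. Put the remainder, which is the same for all agents, on one last state. The added states have arbitrary attributes and are publicly announced at date 1, so they do not affect the sets $H_n(x)$.

(e) *The modulus.* Every state has positive probability under every prior. A log likelihood ratio is at most $\varphi(s_\ell)$ at level $\ell$, and is zero at the last state. It can therefore exceed $\varphi(u)$ only at levels with $s_\ell>u$. By (B.6) these levels have total probability at most $e^{-u}$. Thus (GH$_\varphi$) holds.

(f) *Beliefs.* Let $x$ be a script of level $\ell$ with agent $j$, and put $r=R+1-\ell$. I claim that for every date $n$ in its window,

$$d\big(\tau_{jn}^r,\sigma[n]^r\big)\le4\delta r\quad\text{on }H_n(x). \tag{B.7}$$

The attributes coincide by construction, which proves the case $r=0$.

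Suppose that $r\ge1$, that (B.7) holds at level $\ell+1$, and that $n\in V_q$. Consider the three parts of $H_n(x)$ under $\mu_j$.

- The states $(x,q,z)$ have total probability $\delta^qw(x)$.
- The states with $q'>q$ have total probability at most $2\delta^{q+1}w(x)$.
- The parent, if there is one, is owned by another agent. By (B.5) it has probability $\delta^{B_\ell+1}w(x)\le\delta^{q+1}w(x)$.

So agent $j$ gives conditional probability at least $1-3\delta$ to the states $(x,q,z)$, and among them $z$ has law $\pi_q$.

Each such state $\omega$ is the parent of $x(\omega,l)$, whose window contains $n$. Hence $\omega\in H_n(x(\omega,l))$ for every $l\ne j$. By the induction hypothesis, $\tau_{ln}^{r-1}(\omega)$ is within $4\delta(r-1)$ of $\sigma_l[n]^{r-1}$. Together with (B.4), this bounds the distance in (B.7) by $3\delta+4\delta(r-1)+\delta=4\delta r$, as claimed.

(g) *Conclusion.* The states $(x_0,B_1,z)$ belong to $H_n(x_0)$ for every $n\le m$. On them, (B.7) with $r=R$ gives the required alternation, because $4\delta R=1/R$. By (B.3) their $\mu_i$-probability is

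$$\delta^{B_1}e^{-s_1}/D\ge e^{-2s_1}=e^{-t}.\qquad∎$$

*Proof of Theorem 7.2.* For each $i$ and $k$, choose a countable dense subset of the pairs in $T_i\times T_i$ that agree to order $k-1$. List, as $v=1,2,\ldots$, all tuples $(i,k,\sigma,\sigma',R)$ with $(\sigma,\sigma')$ in this subset and $R\ge k$.

For each $v$ and each integer $s$ at least as large as the corresponding $t_0$, take the model of Proposition 7.1 with $t=s$. Let $\mathscr M_\varphi$ be their disjoint union. All agents give component $(v,s)$ the same probability, proportional to $2^{-v-s}$ and hence at least $2^{-v-s}$. The component is publicly announced at date 1. Types and likelihood ratios within components are unchanged, so (GH$_\varphi$) holds.

Given $\tau,\tau',U,U'$, density provides an index $v$ with $O_R(\sigma)\subset U$ and $O_R(\sigma')\subset U'$. For large $t$ take $s=\lceil t/3\rceil$. With $\mu_i$-probability at least $2^{-v-s}e^{-s}\ge e^{-t}$, the number of switches is at least $\Phi_k(s;c)\ge\Phi_k(t;c/3)$. ∎

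*Proof of Theorem 7.3.* (a) The projections of $U$ and $U'$ on $T_i^k$ are disjoint compact sets, so they are at some distance $\varepsilon'>0$. Hence $N(U,U')\le N_{\varepsilon'}(\tau_i^k)$, and Theorem 6.2 gives (i). Theorem 7.2 gives (ii).

(b) Combine Proposition 5.1(b) with Theorem 6.2, and Proposition 5.1(c) with Theorem 7.2. ∎

*Proof of Corollary 7.4.* If $\varphi(t)\le K(1+t)$, then $\Phi_k(t;C)$ is at most a constant times $t^k$ for $t\ge1$. If $\varphi=0$, then $\Phi_k(t;c)$ equals a positive constant times $t^k$. If $\varphi(t)=t^a$, then for large $t$ both quantities lie between positive multiples of $t^{1+a+\cdots+a^{k-1}}$. In each case, solve for $t$ in terms of $m$ in (i) and (ii). ∎

*Proof of Proposition 8.1.* Put $u_m=\log(1/p_m)$, which tends to infinity. Let $\varphi(t)$ be the largest $m$ with $u_m\le t^2$, or zero if there is none. This is a modulus.

Take $c$ from (ii) for this modulus, and consider the factors of $\Phi_k(u_m;c)$. For large $m$ we have $c^2u_m\ge1$, so $\varphi(cu_m)\ge m$ and $t_1t_2\ge c^2u_m\,m\ge m$. Each remaining factor satisfies $t_r\ge c^ru_m\ge1$ for large $m$. Thus $\Phi_k(u_m;c)\ge m$, and (ii) gives $\mu_i(N\ge m)\ge e^{-u_m}=p_m$ in $\mathscr M_\varphi$. ∎

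*Proof of Proposition 8.2.* Assume $\varepsilon\le1$. Complete the $\sigma$-algebras and put $\mathscr G_n=\mathscr F_{1n}\cap\mathscr F_{2n}$. Each class knows its own past output and the past aggregate, so $y_{1n}$ and $y_{2n}$ are $\mathscr G_{n+1}$-measurable. Define

$$\hat\alpha_n=E[\alpha\mid\mathscr G_n],\qquad u_{in}=y_{in}-\frac{\hat\alpha_n}{1+\beta},\qquad\bar u_n=\frac{u_{1n}+u_{2n}}2,\qquad v_n=\frac{u_{1n}^2+u_{2n}^2}2.$$

By (2.1), $u_{in}=E_{in}[\alpha-\hat\alpha_n-\beta\bar u_n]$. Multiply by $u_{in}$, average over $i$, and condition on $\mathscr G_n$. Since $\bar u_n$ is $\mathscr G_{n+1}$-measurable,

$$E[v_n+\beta\bar u_n^2\mid\mathscr G_n]=E[\bar u_n(\hat\alpha_{n+1}-\hat\alpha_n)\mid\mathscr G_n].$$

As $\bar u_n^2\le v_n$, the Cauchy–Schwarz inequality gives

$$E[v_n\mid\mathscr G_n]\le E[(\hat\alpha_{n+1}-\hat\alpha_n)^2\mid\mathscr G_n].$$

The martingale $\hat\alpha$ lies in an interval of length one. Hence $E[\sum_{n\ge\kappa}v_n\mid\mathscr G_\kappa]\le1$ on $\{\kappa<\infty\}$, for every $(\mathscr G_n)$-stopping time $\kappa$.

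Let $L$ be the number of dates with $v_n\ge\varepsilon^2/18$, and let $\kappa_l$ be the date following the $l$th of them. These are $(\mathscr G_n)$-stopping times, and Claim B.1 applies with $K=18/\varepsilon^2$.

At every other date $|u_{in}|<\varepsilon/3$, and each date is an endpoint of at most two fluctuations in any admissible list. Therefore

$$N_\varepsilon(y_i)\le2L+N_{\varepsilon/3}(\hat\alpha).$$

The last term has a geometric tail by Lemma 6.1 with $X_n=\alpha$ and $M=0$. Adding the two bounds, each applied at $t+\log2$, completes the proof. ∎
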